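\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\im}{\operatorname{im}}

\begin{document}

\title{Error Bounds and Exact Penalty Guaranteed by Second-Order Data for Mathematical Programs with Switching Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which local error bounds are guaranteed by the first and second derivatives, at one feasible point, of the constraints of a mathematical program with switching constraints (MPSC) or, more generally, of a finite-dimensional disjunctive program. Let $\alpha^*\le1$ be the best H\"older exponent shared by all $C^\infty$ constraint mappings with the given value and derivatives. For nonlinear programs, the possible values of $\alpha^*$ are exactly $0$, $1/2$, $2/3$ and $1$. For (MPSC), they are exactly $0$, $1/2$, $1$ and the rational numbers in $[2/3,3/4]$. Explicit conditions on the derivatives decide whether $\alpha^*$ equals $0$, $1/2$ or $1$, or lies in $[2/3,3/4]$. In particular, a Morse index condition yields the exponent $1/2$ for all $C^2$ mappings with these derivatives, and if it fails, the derivatives guarantee no error bound with any modulus. No constant rank assumption is used. Finally, a variant of the index condition makes the usual nonsmooth penalty exact for $C^2$ objectives at local minimizers without linearized descent directions, even when the Lipschitz error bound fails. For nonlinear programs, this variant is also necessary if exactness is to follow from these derivatives and the gradient of the objective.
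\end{abstract}

\noindent\textbf{Keywords} Mathematical programs with switching constraints $\cdot$ Disjunctive programs $\cdot$ Second-order constraint qualifications $\cdot$ H\"older error bound $\cdot$ Exact penalty

\noindent\textbf{Mathematics Subject Classification} 90C30 $\cdot$ 90C33 $\cdot$ 49J53

\section{Introduction}

A switching constraint requires at least one of two functions to vanish. Mathematical programs with switching constraints (MPSC) model either-or decisions and arise in discretized optimal control; see \cite{Mehlitz}. Their feasible sets are unions of branches, and the classical constraint qualifications typically fail where branches meet. The usual substitute is a local error bound, which estimates the distance to the feasible set by a power of the constraint residual. With exponent one it gives Mordukhovich stationarity and an exact penalty. With a smaller exponent it still gives an exact penalty of fractional order.

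Liang and Ye \cite{LY} derived error bounds for (MPSC) from first-order constraint qualifications. Chen, Liu, Lv and Zhao \cite{CLLZ} proposed a second-order route, which combines a piecewise form of the second-order quasi-normality of Bai, Song and Zhang \cite{BSZ} with a piecewise weak constant rank condition. This leaves the role of second derivatives unsettled. Under the rank condition, the second-order inequality in quasi-normality holds automatically (Remark~\ref{rem:soqn}). Without the rank condition, second-order quasi-normality guarantees no error bound at all (Example~\ref{ex:nlp}(iv) and Theorem~\ref{th:main}). We therefore ask: \emph{which error bound, and which exact penalty, follow from the first and second derivatives of the constraints at a feasible point?}

Several sufficient conditions are known. For the exponent one, the standard test is Gfrerer's second-order sufficient condition for metric subregularity (SOSCMS) \cite{G11,GK}. Its refinements in \cite{BYZ,BCH} use more information than two derivatives at the point. The exponent $1/2$ follows from 2-regularity \cite{Avakov,IS} and from its extensions to inclusions through pseudo-subregularity \cite{G14,BM}. Slope criteria for H\"older bounds, which involve nearby points, are given in \cite{Kruger}. Morse indices of abnormal multipliers enter the openness theorem of Agrachev and Sarychev \cite{AS} and the optimality conditions of Arutyunov \cite{Ar}. The idea of testing a condition against all mappings with the same derivatives comes from the theory of sufficiency of jets \cite{Kuo}, and was used in \cite{G11} for first-order conditions for subregularity. We are not aware of an earlier classification of the H\"older exponents that second-order data guarantee.

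In this paper we give such a classification for constraints $F(x)\in\D$, where $\D$ is a finite union of convex polyhedra. This covers switching, complementarity and vanishing constraints. Let $\alpha^*\le 1$ be the best exponent shared by all $C^\infty$ mappings with the given value and first two derivatives. We introduce four conditions on these data: parabolic consistency (PC), second-order nondegeneracy (SON), second-order regularity (SOR) and the second-order index condition (SOI). They satisfy SON $\Rightarrow$ SOR $\Rightarrow$ SOI. The main results are the following.
\begin{itemize}
\item The exponent $\alpha^*$ obeys the following table (Theorem~\ref{th:main}).
\begin{center}
\begin{tabular}{ll}
\hline
Conditions & $\alpha^*$\\
\hline
PC and SON hold & $1$\\
PC and SOR hold, SON fails & rational, in $[2/3,3/4]$; $2/3$ if $\D$ is convex\\
SOI holds, PC or SOR fails & $1/2$\\
SOI fails & $0$\\
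\hline
\end{tabular}
\end{center}
In the last case no modulus of any kind works for all the mappings. Thus SOI is the weakest condition on two derivatives at a point that guarantees an error bound.
\item Every rational number in $[2/3,3/4]$ is the exponent $\alpha^*$ of some (MPSC) (Theorem~\ref{th:spectrum}). Switching constraints thus produce infinitely many exponents, while nonlinear programs produce four.
\item For $C^2$ objectives without linearized descent directions, a variant of SOI makes the penalty function of \cite{CLLZ} locally exact, although the Lipschitz error bound may fail. When $\D$ is convex, this variant is the weakest such condition on the two derivatives of $F$ and the gradient of the objective (Theorem~\ref{th:penalty}).
\end{itemize}
All necessity statements concern the whole class of mappings with the given derivatives. A particular mapping may have a better error bound for other reasons, such as constant rank.

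Section~\ref{s2} fixes notation, and Section~\ref{s3} introduces the constraint qualifications. Section~\ref{s4} proves the error bounds. Section~\ref{s5} proves their sharpness and the classification. Section~\ref{s6} constructs the switching systems, and Section~\ref{s7} treats exact penalty.

\section{Preliminaries}\label{s2}

All norms are Euclidean. We write $\T_\Omega(z)$ for the tangent cone to $\Omega$ at $z$, $\Omega^\circ$ for the polar cone and $\dist_\Omega$ for the distance function. The letter $M$ denotes a positive constant that may change from line to line. The switching problem is
\begin{equation}\tag{MPSC}
\begin{aligned}
\min\ f(x)\quad\text{s.t.}\quad &g_i(x)\le0\ \ (i=1,\dots,m),\qquad h_j(x)=0\ \ (j=1,\dots,p),\\
&G_k(x)H_k(x)=0\ \ (k=1,\dots,l).
\end{aligned}
\end{equation}
It is a special case of the disjunctive program
\[
\min\ f(x)\quad\text{s.t.}\quad F(x)\in\D,
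\]
where $F:\R^n\to\R^q$ and $\D$ is a finite union of convex polyhedra. Indeed, take $F=(g,h,G_1,H_1,\dots,G_l,H_l)$ and $\D=\R_-^m\times\{0\}^p\times\{(a,b):ab=0\}^l$. Unless (MPSC) is mentioned, $\D$ is an arbitrary union of this kind. Put
\[
\F:=F^{-1}(\D),\qquad r(x):=\dist_\D(F(x)),\qquad \delta(x):=\dist_\F(x).
\]
For (MPSC), $r$ is the residual used in \cite{CLLZ}:
\[
r=\Big(\sum_i\max\{g_i,0\}^2+\sum_jh_j^2+\sum_k\min\{G_k^2,H_k^2\}\Big)^{1/2}.
\]

Fix $\bar x\in\F$. Near $F(\bar x)$ the set $\D$ coincides with $F(\bar x)+\T_\D(F(\bar x))$. We may therefore assume throughout that
\[
\bar x=0,\qquad F(0)=0,\qquad \D\text{ is a finite union of convex polyhedral cones}.
\]
For a nonlinear program this cone $\D$ is convex. Note that $\delta(x)\le\|x\|$. We write
\[
J:=\nabla F(0),\qquad Q(d):=\tfrac12\nabla^2F(0)[d,d],\qquad B_d:=\nabla^2F(0)[d,\cdot\,]\in\R^{q\times n},
\]
and $\Lin:=\{d:Jd\in\D\}$ for the linearization cone.

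\begin{definition}
Fix $\D$, $J$ and $Q$. For $2\le k\le\infty$, let $\J^k$ be the class of $C^k$ mappings $F$, defined near $0$, with $F(x)=Jx+Q(x)+o(\|x\|^2)$. For $\alpha\in(0,1]$, we say that $F$ satisfies EB$(\alpha)$ if, for some $M$,
\[
\delta(x)\le M\,r(x)^\alpha\quad\text{for all $x$ near }0.
\]
Let $\alpha(F)$ be the supremum of these $\alpha$, with $\sup\emptyset=0$. The \emph{guaranteed exponent} is
\[
\alpha^*:=\inf\{\alpha(F):F\in\J^\infty\}.
\]
A \emph{modulus} is a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(\tau)\to0$ as $\tau\downarrow0$.
\end{definition}

Fix finitely many linear functionals such that each polyhedral piece of $\D$ is described by their signs. A \emph{cell} is a nonempty set $C\subseteq\D$ consisting of all points at which each functional has a prescribed sign $-$, $0$ or $+$. The finitely many cells partition $\D$. A cell $C$ is open in its span $L_C$, and its closure $\overline C$ is a convex polyhedral cone. The regular normal cone $N_C:=\T_\D(z)^\circ$ is the same for all $z\in C$. It is a convex polyhedral cone in $L_C^\perp$. Put $m_C:=\dim L_C^\perp$. We call $C$ \emph{exposed} if $N_C$ spans $L_C^\perp$.

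\begin{remark}\label{rem:cells}
For (MPSC), take as functionals the coordinates of the constraint functions that vanish at $\bar x$. A cell is exposed exactly when, for each $k$ with $G_k(\bar x)=H_k(\bar x)=0$, only one of the two corresponding coordinates vanishes on it. An exposed cell thus selects a branch of (MPSC) and a set $I$ of active inequalities. The cone $N_C$ consists of the multipliers that are supported on $I$ and the equalities of the branch, and are nonnegative on $I$. The number of these constraints is $m_C$.
\end{remark}

Sums and linear images of convex polyhedral cones are closed, and we use this without comment. We also need Hoffman's bound.

\begin{lemma}[\cite{Hoffman}]\label{lem:hoff}
There is $M$ such that, for every cell $C$, every $x\in\R^n$ and every $b\in\overline C+\im J$, some $x'$ satisfies $Jx'+b\in\overline C$ and $\|x'-x\|\le M\dist_{\overline C}(Jx+b)$.
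\end{lemma}

\section{Second-order constraint qualifications}\label{s3}

In this section we define the four conditions and compare them with known ones. For a cell $C$ and $d\in\R^n$, consider the relations
\begin{equation}\label{reach}
Jd\in\overline C,\qquad Q(d)\in\overline C+\im J.
\end{equation}
They say that, for some $w$, the point $F(td+t^2w)$ lies within $o(t^2)$ of $C$ as $t\downarrow0$. We also define the subspace
\[
K(C,d):=\{u\in\R^n: Ju\in L_C,\ B_du\in L_C+\im J\}.
\]

\begin{definition}
A triple $(C,d,\lambda)$ is \emph{degenerate} if $C$ is an exposed cell, $d\ne0$ satisfies \eqref{reach}, $\lambda\in N_C\setminus\{0\}$ and $J^\top\lambda=0$. A degenerate triple is \emph{singular} if
\begin{equation}\label{sing}
B_d^\top\lambda+J^\top\mu=0
\end{equation}
for some $\mu\in N_C$. A singular triple is \emph{removable} if
\begin{equation}\label{index}
\lambda^\top Q\ge0\ \text{ on some subspace }W\subseteq K(C,d)\text{ with }\dim W\ge n+1-m_C.
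\end{equation}
\end{definition}

\begin{definition}
We say that
\begin{enumerate}
\item[(i)] \emph{second-order nondegeneracy} (SON) holds if there is no degenerate triple;
\item[(ii)] \emph{second-order regularity} (SOR) holds if there is no singular triple;
\item[(iii)] the \emph{second-order index condition} (SOI) holds if there is no removable triple;
\item[(iv)] \emph{parabolic consistency} (PC) holds if for each $d\in\Lin$ there is $w$ with $Jw+Q(d)\in\T_\D(Jd)$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:known}
Clearly SON $\Rightarrow$ SOR $\Rightarrow$ SOI. Condition \eqref{index} says that the Morse index of $\lambda^\top Q$ on $K(C,d)$ is less than $m_C-n+\dim K(C,d)$. For equality constraints, SOR is 2-regularity \cite{Avakov,IS} in all directions $d\neq0$ satisfying \eqref{reach}. In that case SOI also follows from the condition of \cite{AS} that $\lambda^\top Q$ have index at least $q-\operatorname{rank}J$ on $\ker J$ for all nonzero $\lambda\in\ker J^\top$. In Example~\ref{ex:nlp}(iii), SOI holds while both of these conditions fail.
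\end{remark}

The next lemma shows that the Abadie condition $\T_\F(0)=\Lin$ implies PC.

\begin{lemma}\label{lem:pc}
Let $d\in\Lin$. There is $w$ with $Jw+Q(d)\in\T_\D(Jd)$ if and only if some cell satisfies \eqref{reach}. This is the case if $d\in\T_\F(0)$ for some $F\in\J^2$.
\end{lemma}

\begin{proof}
Given $w$, the points $Jd+\varepsilon(Jw+Q(d))$ lie in one cell for all small $\varepsilon>0$, and this cell satisfies \eqref{reach}. Conversely, $Jd\in\overline C$ implies $\overline C\subseteq\T_\D(Jd)$.

If $x_k\in\F$, $t_k\downarrow0$ and $x_k/t_k\to d$, then along a subsequence $F(x_k)=Jx_k+t_k^2Q(d)+o(t_k^2)$ lies in one cell. Division by $t_k$ and by $t_k^2$ gives \eqref{reach}.
\end{proof}

\begin{remark}\label{rem:soqn}
Let $\sigma$ collect the active constraint functions of a branch. Second-order quasi-normality \cite{BSZ,CLLZ} weakens quasi-normality by excluding only those abnormal multipliers $\lambda$ for which $\nabla^2(\lambda^\top\sigma)(0)$ is positive semidefinite on $\ker\nabla\sigma(0)$. Suppose that $\nabla\sigma$ has constant rank near $0$. Then each $d\in\ker\nabla\sigma(0)$ is tangent to a $C^2$ arc on which $\sigma$ vanishes. Differentiating twice and using $\nabla\sigma(0)^\top\lambda=0$ gives $d^\top\nabla^2(\lambda^\top\sigma)(0)d=0$. Under the weak constant rank condition, therefore, second-order quasi-normality coincides with quasi-normality.
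\end{remark}

The following nonlinear programs realize the four rows of the table in the introduction.

\begin{example}\label{ex:nlp}
\begin{enumerate}
\item[(i)] The constraint $x\le0$ in $\R$ satisfies PC and SON.
\item[(ii)] Consider $-x_1\le0$, $-x_2\le0$, $-x_1x_2\le0$ in $\R^2$. PC holds with $w=0$. The vectors $d=(1,0)$ and $\lambda=(0,0,1)$ belong to a degenerate triple, so SON fails. In every degenerate triple $d\ge0$ and, after scaling, $\lambda=(0,0,1)$. Hence $B_d^\top\lambda+J^\top\mu=-(d_2+\mu_1,d_1+\mu_2)\ne0$ for $\mu\ge0$, and SOR holds.
\item[(iii)] Consider $x_1x_2=0$, $x_3x_4=0$ in $\R^4$ as two equality constraints. Singular triples exist. Up to symmetry they have $\lambda_2=0$, $d_1=d_2=0$ and $(d_3,d_4)\ne0$. Then $K(C,d)=\{u:d_4u_3+d_3u_4=0\}$ has dimension $3=n+1-m_C$, and $\lambda_1u_1u_2$ is indefinite on it. So SOI holds and SOR fails. The index of $\lambda^\top Q$ is $1$, so the condition of \cite{AS} fails too.
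\item[(iv)] Consider $x_1^2-x_2^2=0$, $2x_1x_2=0$ in $\R^3$. Since $J=0$ and $\lambda^\top Q$ is indefinite for all $\lambda\ne0$, every $F\in\J^2$ is second-order quasi-normal. But SOI fails: take $d=(0,0,1)$, $\lambda=(1,0)$ and $W=\{u:u_2=0\}$.
\end{enumerate}
\end{example}

The next example shows that PC and SON together can hold where SOSCMS and all piecewise conditions for a Lipschitz error bound fail.

\begin{example}\label{ex:branch}
In (MPSC) let $g=x_2-x_1^2$, $G=x_2$ and $H=x_2-2x_1^2$. Then $\Lin=\R\times\{0\}$, and PC holds with $w=0$. By \eqref{reach}, a degenerate triple has $\lambda^\top Q(d)=0$. Here $\lambda$ would be a positive multiple of $(1,-1,0)$ or $(1,0,-1)$, for which $\lambda^\top Q(d)$ equals $-d_1^2$ and $d_1^2$, respectively. So SON holds. The second multiplier violates SOSCMS, which requires $\lambda^\top Q(d)<0$. The branch $H=0$ has feasible set $\{0\}$ and residual $O(t^2)$ at $(t,0)$, so it has no Lipschitz error bound.
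\end{example}

\section{Error bounds under second-order constraint qualifications}\label{s4}

In this section we obtain triples from infeasible minimizers of penalized residuals. Deriving index bounds from a penalized problem follows the method of \cite{Ar}. The first lemma adds a generic tilt, in the spirit of \cite{SR}, which reaches an exposed cell even when $\D$ is not convex.

\begin{lemma}\label{lem:var}
Let $F$ and $\omega$ be $C^2$, and let $y$ be a local minimizer of $r+\omega$ with $r(y)>0$. Then there are an exposed cell $C$, a unit vector $\lambda\in N_C$ and a subspace $W$ with $\dim W\ge n+1-m_C$ such that
\[
F(y)-r(y)\lambda\in\overline C,\qquad \nabla F(y)^\top\lambda+\nabla\omega(y)=0,\qquad \nabla F(y)W\subseteq L_C+\R\lambda,
\]
and $\nabla^2(\lambda^\top F+\omega)(y)$ is positive semidefinite on $W$.
\end{lemma}

\begin{proof}
Let $\bar z$ be a point of $\D$ nearest to $F(y)$, and put $\lambda:=(F(y)-\bar z)/r(y)$. The function
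\[
\varphi(x,z):=\|F(x)-z\|+\omega(x)+\|x-y\|^4+\|z-\bar z\|^4
\]
is $C^2$ near a small closed ball centered at $(y,\bar z)$. Its only minimizer on the intersection of this ball with $\R^n\times\D$ is $(y,\bar z)$. Hence the minimizers of $\varphi(x,z)-e^\top(x,z)$ on that intersection tend to $(y,\bar z)$ as $e\to0$ in $\R^{n+q}$. For small $e$, such a minimizer with $z$ in a cell $C$ satisfies
\begin{equation}\label{tilt}
e=\nabla\varphi(x,z)+(0,\nu)\quad\text{for some }\nu\in N_C.
\end{equation}
The right side is a $C^1$ function of $(x,z,\nu)$ on an open subset of $\R^n\times L_C\times\operatorname{span}N_C$. If $C$ is not exposed, this space has dimension less than $n+q$, so the image has measure zero. We can therefore choose $e_k\to0$ and minimizers $(x_k,z_k)$ with all $z_k$ in one exposed cell $C$. Then $\bar z\in\overline C$, and the limit of \eqref{tilt} gives $\lambda\in N_C$ and the gradient equation.

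Put $\lambda_k:=(F(x_k)-z_k)/\|F(x_k)-z_k\|$ and
\[
Z_k:=\{(u,\ell)\in\R^n\times L_C:\nabla F(x_k)u-\ell\in\R\lambda_k\}.
\]
Then $\dim Z_k\ge n+(q-m_C)-(q-1)=n+1-m_C$. Since $C$ is open in $L_C$, the Hessian $\nabla^2\varphi(x_k,z_k)$ is positive semidefinite on $Z_k$. The Hessian of the norm at $F(x_k)-z_k$ vanishes on $\R\lambda_k$. Hence, for unit vectors $(u,\ell)\in Z_k$,
\[
u^\top\nabla^2(\lambda_k^\top F+\omega)(x_k)u\ge-o(1).
\]
Along a subsequence, the $Z_k$ have constant dimension and converge to a subspace $Z$. The projection $(u,\ell)\mapsto u$ is injective on $Z$, because $\R\lambda\cap L_C=\{0\}$. Its image is the required $W$.
\end{proof}

The vector $v$ in the next lemma is zero in this section. The general case is used in Section~\ref{s7}.

\begin{lemma}\label{lem:limit}
Let $F\in\J^2$, $0<t_k\to0$ and $y_k/t_k\to d\ne0$. Suppose that $y_k$ is a local minimizer of $r+\omega_k$, where $\omega_k$ is $C^2$, that $0<r(y_k)=o(t_k^2)$, and that $\nabla\omega_k(y_k)\to0$. Then there is a degenerate triple $(C,d,\lambda)$ with the following properties.
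\begin{enumerate}
\item[(i)] If $\nabla\omega_k(y_k)=-\varepsilon_kv+o(t_k)$, where $0<\varepsilon_k\to0$ and $t_k=o(\varepsilon_k)$, then
\begin{equation}\label{vsing}
v\in J^\top N_C,\qquad B_d^\top\lambda\in\R v-J^\top N_C.
\end{equation}
\item[(ii)] If, in addition to the assumption of (i), $\nabla^2\omega_k(y_k)\to0$, then \eqref{index} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:var} at $y_k$. Along a subsequence, the cell $C$ is fixed, $\lambda_k\to\lambda$, and the subspaces $W_k$ have constant dimension and converge to a subspace $W$. We have $Jy_k+t_k^2Q(d)+o(t_k^2)\in\overline C$, which gives \eqref{reach}. The gradient equation gives $J^\top\lambda=0$. So the triple is degenerate.

(i) Since $\nabla F(y_k)=J+t_kB_d+o(t_k)$, the gradient equation reads
\[
J^\top\lambda_k+t_kB_d^\top\lambda=\varepsilon_kv+o(t_k).
\]
Division by $\varepsilon_k$ gives the first inclusion, and division by $t_k$ gives the second.

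(ii) The Hessian inequality gives $\lambda^\top Q\ge0$ on $W$. It remains to show that $W\subseteq K(C,d)$. Let $\Pi$ be the orthogonal projector onto $L_C^\perp$, write $v=J^\top\mu$ with $\mu\in N_C$, and let $W_k\ni u_k\to u$. Then $\Pi\nabla F(y_k)u_k=\sigma_k\lambda_k$ for some scalars $\sigma_k$. Inner products with $\lambda_k$ and with $\mu$ give
\[
\sigma_k=\varepsilon_kv^\top u_k+o(t_k),\qquad v^\top u_k=\sigma_k\mu^\top\lambda_k+O(t_k).
\]
Hence $\sigma_k=o(t_k)$, that is, $\Pi Ju_k+t_k\Pi B_du=o(t_k)$. It follows that $\Pi Ju=0$ and $\Pi B_du\in\im\Pi J$, so $u\in K(C,d)$.
\end{proof}

\begin{theorem}\label{th:eb}
Let $F\in\J^2$. There are $M,\varepsilon>0$ such that the following hold for all $x$ near $0$.
\begin{enumerate}
\item[(i)] Under SOI, $\delta(x)^2\le Mr(x)$.
\item[(ii)] Under SOR, $\|x\|\,\delta(x)\le Mr(x)$.
\item[(iii)] Under SON, $\delta(x)\le Mr(x)$ whenever $r(x)\le\varepsilon\|x\|^2$.
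\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that one of the estimates fails. Then there are infeasible points $x_k\to0$ such that $r_k:=r(x_k)$, $\delta_k:=\delta(x_k)$ and $t_k:=\|x_k\|$ satisfy, respectively,
\[
\text{(i) } r_k=o(\delta_k^2);\qquad \text{(ii) } r_k=o(t_k\delta_k);\qquad \text{(iii) } r_k=o(\delta_k)\text{ and }r_k=o(t_k^2).
\]
Since $\delta_k\le t_k$, each of these relations implies the next.

Put $\omega_k(y):=16r_k\delta_k^{-2}\|y-x_k\|^2$, and let $y_k$ minimize $r+\omega_k$ subject to $\|y-x_k\|\le\delta_k/2$. Comparison with $x_k$ gives $r(y_k)\le r_k$ and $\|y_k-x_k\|\le\delta_k/4$. So $y_k$ is an infeasible local minimizer, and $y_k/t_k\to d\ne0$ along a subsequence. Moreover,
\[
\|\nabla\omega_k(y_k)\|\le8r_k/\delta_k,\qquad \|\nabla^2\omega_k\|=32r_k/\delta_k^2 .
\]
Lemma~\ref{lem:limit}, with $v=0$ and $\varepsilon_k=\sqrt{t_k}$, gives a removable, a singular or a degenerate triple, respectively. This is a contradiction.
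\end{proof}

The estimate in (ii) is pseudo-subregularity of order two, for which closely related criteria appear in \cite{G14,BM}. Under PC it can be improved.

\begin{theorem}\label{th:pc}
Assume PC. If SON holds, every $F\in\J^2$ satisfies {\rm EB}$(1)$. If SOR holds, every $F\in\J^3$ satisfies {\rm EB}$(2/3)$. In both cases, near $0$,
\begin{equation}\label{quad}
\delta(x)\le M\big(r(x)+\|x\|^2\big).
\end{equation}
\end{theorem}

\begin{proof}
We have $\dist_\D(Jx)\le r(x)+M\|x\|^2$. Lemma~\ref{lem:hoff} with $b=0$ gives $d\in\Lin$ with $\|d-x\|\le M(r(x)+\|x\|^2)$. In particular $\|d\|\le M\|x\|$. By PC and Lemma~\ref{lem:pc}, some cell $C$ satisfies \eqref{reach}. Lemma~\ref{lem:hoff} with $b=Q(d)$ gives $x'$ with $Jx'+Q(d)\in\overline C$ and $\|x'-d\|\le M\|d\|^2$. Thus
\[
r(x')\le\|F(x')-Jx'-Q(x')\|+M\|x'\|^3 .
\]
This is $o(\|x'\|^2)$ for $F\in\J^2$ and $O(\|x'\|^3)$ for $F\in\J^3$. Parts (iii) and (ii) of Theorem~\ref{th:eb}, respectively, give $\delta(x')\le M\|x'\|^2$. This proves \eqref{quad}.

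Under SON, use Theorem~\ref{th:eb}(iii) if $r(x)\le\varepsilon\|x\|^2$, and \eqref{quad} otherwise. Under SOR, use Theorem~\ref{th:eb}(ii) if $r(x)\le\|x\|^3$, and \eqref{quad} otherwise.
\end{proof}

\section{Sharpness and classification of the exponents}\label{s5}

In this section we turn each kind of triple into a mapping in $\J^\infty$ that is almost feasible along a curve but infeasible in a tube around it.

Let $(C,d,\lambda)$ be degenerate, scaled so that $\|d\|=\|\lambda\|=1$. Choose $c\in C$ and $w_0$ with $Jw_0+Q(d)\in\overline C$. Put $w:=w_0-(d^\top w_0)d$ and
\[
x(t):=td+t^2w,\qquad z(t):=tJd+t^2(Jw+Q(d))+t^3c.
\]
For small $t>0$ we have $z(t)\in t^3c+\overline C\subseteq C$. Each functional that does not vanish on $C$ has absolute value at least a positive multiple of $t^3$ at $z(t)$. Hence there is $\gamma>0$ such that
\begin{equation}\label{local}
y\in\D,\quad\|y-z(t)\|\le\gamma t^3\quad\Longrightarrow\quad \mu^\top y\le0\ \text{ for all }\mu\in N_C.
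\end{equation}
Indeed, for such $y$ the segment $(z(t),y]$ lies in the cell of $y$, so $y-z(t)\in\T_\D(z(t))$, while $\mu^\top z(t)=0$.

Every $x\in\R^n$ can be written uniquely as $x=x(t)+\xi$ with $t=d^\top x$ and $\xi\perp d$. Both $t$ and $\xi$ are polynomials in $x$. Given a smooth matrix function $A(t)=J+tB_d+O(t^2)$, a number $\Lambda\ge0$ and a smooth function $s(t)=O(t^3)$, define
\begin{equation}\label{model}
F(x):=z(t)+A(t)\xi+Q(\xi)+\big(\Lambda t\|\xi\|^2+s(t)\big)\lambda .
\end{equation}
Expansion gives $F(x)=Jx+Q(x)+O(\|x\|^3)$, so $F\in\J^\infty$. For small $t>0$ we have $r(x(t))\le|s(t)|$. If $N\ge2$ and no point with small $t>0$ and $\|\xi\|\le\varepsilon t^N$ is feasible, then $\delta(x(t))\ge\varepsilon't^N$ for some $\varepsilon'>0$, since $(t,\xi)$ is a locally Lipschitz function of $x$.

\begin{lemma}\label{lem:upper}
\begin{enumerate}
\item[(i)] If SON fails, then $\alpha^*\le3/4$. If moreover $\D$ is convex, then $\alpha^*\le2/3$.
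\item[(ii)] If SOR or PC fails, then $\alpha^*\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $A(t)=J+tB_d$ and $\Lambda=0$ in \eqref{model}. Then
\[
\lambda^\top F(x)=s(t)+t\lambda^\top B_d\xi+\lambda^\top Q(\xi).
\]
Let $s(t)=t^4$. For small $\varepsilon,t>0$ and $\|\xi\|\le\varepsilon t^3$, we have $\lambda^\top F(x)>0$ and $\|F(x)-z(t)\|\le\gamma t^3$. By \eqref{local}, $x$ is infeasible. So $\alpha(F)\le3/4$.

If $\D$ is convex, then $\lambda^\top y\le0$ on all of $\D$. With $s(t)=t^3$, the points with $\|\xi\|\le\varepsilon t^2$ are infeasible, so $\alpha(F)\le2/3$.

(ii) Let $\mu\in N_C$ satisfy \eqref{sing}, and put $\lambda(t):=\lambda+t\mu$. Then $\lambda(t)^\top(J+tB_d)=O(t^2)$. So we may take $A(t):=\Theta(t)(J+tB_d)$, where $\Theta(t)$ is the orthogonal projector onto $\lambda(t)^\perp$. With $\Lambda=0$ and $s(t)=t^8$,
\[
\lambda(t)^\top F(x)=\lambda(t)^\top Q(\xi)+t^8\lambda(t)^\top\lambda>0\quad\text{for }\|\xi\|\le\varepsilon t^4 .
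\]
These points are infeasible by \eqref{local}, so $\alpha(F)\le1/2$.

If PC fails at $d\in\Lin$, then $d\notin\T_\F(0)$ for every $F\in\J^2$, by Lemma~\ref{lem:pc}. Hence $\delta(td)\ge\varepsilon t$ for small $t>0$, while $r(td)=O(t^2)$.
\end{proof}

The next lemma is the main step. Under \eqref{index}, the width of the tube no longer depends on the size of $s$.

\begin{lemma}\label{lem:tube}
Let $(C,d,\lambda)$ be degenerate and satisfy \eqref{index}, and let $\mu\in L_C^\perp$ satisfy \eqref{sing}. Then $A$ and $\Lambda$ in \eqref{model} can be chosen with the following property. For every smooth $s(t)=O(t^{10})$ that is positive for $t>0$, each feasible $x$ with $t>0$ sufficiently small and $\|\xi\|\le t^5$ satisfies
\[
(\lambda+t\mu)^\top F(x)>s(t)/4 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a matrix function with kernel $W$.} Let $\Pi$ be the orthogonal projector onto $Y:=L_C^\perp$. Put $J_0:=\Pi J$, $B_0:=\Pi B_d$ and $S:=\ker J_0$. Then $K:=K(C,d)=\{u\in S:B_0u\in\im J_0\}$. Let $Y'$ be the orthogonal complement of $\im J_0+B_0S$ in $Y$. We have
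\[
\dim Y'=m_C-(n-\dim S)-(\dim S-\dim K)=m_C-n+\dim K .
\]
Also $\lambda\in Y'$, because $\lambda^\top J_0=0$ and $\lambda^\top B_0=-\mu^\top J_0$. By \eqref{index}, $\dim K-\dim W\le\dim Y'-1$. So there is a linear map $E:\R^n\to Y'\cap\lambda^\perp$ with $K\cap\ker E=W$. Choose a matrix $U$ such that $B_1:=B_0+J_0U$ vanishes on $K$, and put
\[
P(t):=J_0+tB_1+t^2E .
\]

Decompose $u=u_1+u_2+u_3+u_4$ along $S^\perp$, $S\cap K^\perp$, $K\cap W^\perp$ and $W$. For $t>0$ set $|u|_t:=\|u_1\|+t\|u_2\|+t^2\|u_3\|$. Then
\begin{equation}\label{lead}
P(t)u=J_0u_1+B_1(tu_2)+E(t^2u_3)+O(t|u|_t).
\end{equation}
The map $(u_1,u_2,u_3)\mapsto J_0u_1+B_1u_2+Eu_3$ takes values in $\lambda^\perp$. It is also injective. Indeed, suppose that its value is zero. The last term is orthogonal to the others, so $u_3=0$. Then $B_0u_2\in\im J_0$, so $u_2\in K$ and $u_2=0$. Finally $u_1=0$.

\emph{Step 2: the choice of $A$.} Since $C$ is exposed, $N_C$ has an interior point $\nu$ relative to $Y$. Put $\lambda(t):=\lambda+t\mu+t^2\nu\in Y$, let $\Theta(t)$ be the orthogonal projector onto $\lambda(t)^\perp$, and define
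\[
A(t):=(I-\Pi)(J+tB_d)+\Theta(t)P(t)(I+tU)^{-1}.
\]
By \eqref{sing}, $\lambda(t)^\top P(t)=O(t^2)$. Moreover $P(t)(I+tU)^{-1}=J_0+tB_0+O(t^2)$. Hence $A(t)=J+tB_d+O(t^2)$, and by construction $\lambda(t)^\top A(t)=0$.

Since $\Theta(t)=\Theta(0)+O(t)$, Step 1 and \eqref{lead} give $|u|_t\le M\|\Theta(t)P(t)u\|$ for small $t>0$. Applying this to $u=(I+tU)^{-1}\xi$, we obtain
\begin{equation}\label{nearW}
\dist_W(\xi)\le M\big(t\|\xi\|+t^{-2}\|\Pi A(t)\xi\|\big).
\end{equation}

\emph{Step 3: the choice of $\Lambda$.} The constants below do not depend on $\Lambda$ or $s$. We take $t$ so small that $\Lambda t\le1$ and $\lambda(t)^\top\lambda\ge1/2$. Suppose that $x$ is feasible, $\|\xi\|\le t^5$ and $(\lambda+t\mu)^\top F(x)\le s(t)/4$. Since $F(x)-z(t)=O(t^5)$, relation \eqref{local} applies to $F(x)$. As $\nu$ is an interior point, it gives $\nu^\top F(x)\le-\gamma'\|\Pi F(x)\|$ for a fixed $\gamma'>0$. The inner product of \eqref{model} with $\lambda(t)$ now yields
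\begin{equation}\label{contra}
\gamma't^2\|\Pi F(x)\|+\lambda(t)^\top Q(\xi)+\tfrac12\Lambda t\|\xi\|^2+\tfrac14s(t)\le0 .
\end{equation}
Thus $s(t)\le M\|\xi\|^2$ and $\|\Pi F(x)\|\le Mt^{-2}\|\xi\|^2$. By \eqref{model} and $\Pi z(t)=0$, also $\|\Pi A(t)\xi\|\le Mt^{-2}\|\xi\|^2$. From \eqref{nearW} and $\|\xi\|\le t^5$ we get $\dist_W(\xi)\le Mt\|\xi\|$. Since $\lambda^\top Q\ge0$ on $W$, this implies
\[
\lambda(t)^\top Q(\xi)\ge-M_0t\|\xi\|^2
\]
for a constant $M_0$. With $\Lambda:=2M_0$, inequality \eqref{contra} contradicts $s(t)>0$.
\end{proof}

We are ready to prove the classification.

\begin{theorem}\label{th:main}
Let $\D$ be a finite union of convex polyhedral cones. For any $J$ and $Q$, exactly one of the following cases occurs.
\begin{enumerate}
\item[(i)] PC and SON hold. Then $\alpha^*=1$, and every $F\in\J^2$ satisfies {\rm EB}$(1)$.
\item[(ii)] PC and SOR hold, and SON fails. Then $\alpha^*$ is a rational number in $[2/3,3/4]$, and every $F\in\J^4$ satisfies {\rm EB}$(\alpha^*)$. If $\D$ is convex, then $\alpha^*=2/3$.
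\item[(iii)] SOI holds, and PC or SOR fails. Then $\alpha^*=1/2$, and every $F\in\J^2$ satisfies {\rm EB}$(1/2)$.
\item[(iv)] SOI fails. Then $\alpha^*=0$. Moreover, for every modulus $\psi$ there is $F\in\J^\infty$ for which no estimate $\delta\le M\psi(r)$ holds near $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The cases are exhaustive and disjoint by Remark~\ref{rem:known}. Case (i) is Theorem~\ref{th:pc}. Case (iii) follows from Theorem~\ref{th:eb}(i) and Lemma~\ref{lem:upper}(ii).

(iv) Choose a smooth function $s$ that vanishes for $t\le0$ and satisfies, for small $t>0$,
\begin{equation}\label{flat}
0<s(t)\le t^{10},\qquad \psi(s(t))\le t^{12}.
\end{equation}
For instance, take $s(t)=\sum_kc_k\chi(t-1/k)$, where $\chi(t)=e^{-1/t}$ for $t>0$, $\chi(t)=0$ otherwise, and $c_k>0$ decrease fast enough. Apply Lemma~\ref{lem:tube} to a removable triple, with $\mu\in N_C$. In view of \eqref{local}, no point with small $t>0$ and $\|\xi\|\le t^5$ is feasible. Hence $\delta(x(t))\ge\varepsilon t^5$, while $\psi(r(x(t)))\le t^{12}$. Taking $\psi(\tau)=\tau^\alpha$ with arbitrarily small $\alpha>0$ shows that $\alpha^*=0$.

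(ii) The bounds on $\alpha^*$ and the convex case follow from Theorem~\ref{th:pc} and Lemma~\ref{lem:upper}(i). We next reduce the problem to cubic polynomials.

Let $F,\widetilde F\in\J^2$ differ by $O(\|x\|^4)$, and let $\widetilde F$ satisfy EB$(\alpha)$ with $\alpha\le3/4$. We claim that $F$ does too. If $r(x)\le\|x\|^4$, Theorem~\ref{th:eb}(ii) gives $\delta(x)\le Mr(x)^{3/4}$. Otherwise the residual of $\widetilde F$ at $x$ is at most $Mr(x)$. A nearest $\widetilde F$-feasible point $x'$ then satisfies $\|x'-x\|\le Mr(x)^\alpha$ and $\|x'\|\le2\|x\|$. Since $r(x')\le M\|x'\|^4$, Theorem~\ref{th:eb}(ii) gives $\delta(x')\le M\|x'\|^3\le Mr(x)^{3/4}$. This proves the claim.

For a homogeneous cubic mapping $R$, let $F_R(x):=Jx+Q(x)+R(x)$, with residual $r_R$ and distance function $\delta_R$. The function
\[
\phi(R,\varepsilon,\tau):=\max\{\delta_R(x):\|x\|\le\varepsilon,\ r_R(x)\le\tau\}\qquad(\varepsilon,\tau>0)
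\]
is semialgebraic by the Tarski--Seidenberg theorem \cite{BCR}. So the graph of $\phi(R,\varepsilon,\cdot)$ lies on a plane algebraic curve whose degree is bounded independently of $(R,\varepsilon)$. As $\tau\downarrow0$, this function either is eventually zero or is asymptotic to a positive multiple of $\tau^e$. The exponent $e$ is determined by an edge of the Newton polygon of the curve, so it belongs to a fixed finite set of rational numbers.

The bound EB$(\alpha)$ holds on the ball of radius $\varepsilon$ exactly when $\phi(R,\varepsilon,\tau)=O(\tau^\alpha)$. Consequently, $\alpha(F_R)$ takes finitely many values, all rational, and $F_R$ satisfies EB$(\alpha(F_R))$. Put $\beta:=\min\{3/4,\min_R\alpha(F_R)\}$. Then $\alpha^*\le\beta$. By the claim, applied to cubic Taylor polynomials, every $F\in\J^4$ satisfies EB$(\beta)$. Hence $\alpha^*=\beta$.
\end{proof}

\section{The exponents attained by (MPSC)}\label{s6}

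When $\D$ is not convex, a nearly feasible point can be corrected either inside its branch or by a move to another branch. In this section we balance these two corrections to produce every value allowed by Theorem~\ref{th:main}(ii).

\begin{theorem}\label{th:spectrum}
As the dimensions and the data vary, the set of values of $\alpha^*$ is $\{0,\frac12,\frac23,1\}$ for nonlinear programs, and
\[
\{0,\tfrac12,1\}\cup\big(\mathbb Q\cap[\tfrac23,\tfrac34]\big)
\]
for (MPSC), as well as for general disjunctive programs.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:main} and Example~\ref{ex:nlp}, it suffices to construct, for integers $0\le i\le j$ with $j\ge1$, a switching system with
\[
\alpha^*=\alpha_0:=\frac{2+\theta}{3+\theta},\qquad\theta:=i/j .
\]

\emph{Step 1: the system.} The variables are $y_0,\dots,y_j$, $s$, $u_1$, $u_2$ and $a_k,b_k,c_k$ for $1\le k\le j$. Put
\begin{gather*}
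\varphi_k:=y_0y_{k+1}-y_1y_k\quad(1\le k<j),\qquad\varphi_j:=y_0y_j,\qquad\Phi:=\sum_k|\varphi_k|,\\
\sigma:=(y_0+s)s,\qquad e_k:=a_k+b_k-2c_k,\\
G:=u_1+u_2-\sum_ke_k-\sigma,\qquad H:=u_1-u_2-y_0y_i .
\end{gather*}
The constraints are $u_1\ge0$, $u_2\ge0$, $GH=0$ and, for $1\le k\le j$,
\begin{equation}\label{base}
s\ge0,\qquad|y_k|\le y_0,\qquad a_kb_k=0,\qquad a_k+b_k\ge0,\qquad|\varphi_k-a_k+b_k|\le c_k .
\end{equation}
Each bound on an absolute value stands for two inequalities, and $a_kb_k=0$ and $GH=0$ are switching constraints. All constraint functions have degree at most two, and they define $J$ and $Q$.

On the solution set of \eqref{base} we have $a_k,b_k\ge0$ and $a_k+b_k=|a_k-b_k|$. Moreover,
\begin{equation}\label{loj}
e_k\le|\varphi_k|,\qquad |y_0y_i|\le My_0^{2-2\theta}\Phi^\theta ,
\end{equation}
with the convention $0^0=1$. The first bound follows from $a_k+b_k\le|\varphi_k|+c_k$. The second is trivial if $i=0$ or $y_0=0$. Otherwise scale to $y_0=1$. Induction gives $|y_k-y_1^k|\le\sum_{k'<k}|\varphi_{k'}|$. Hence $|y_1|^j\le\Phi$ and $|y_i|\le\Phi^\theta+\Phi\le M\Phi^\theta$, because $\Phi\le2j$.

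We use three auxiliary systems, each of which includes \eqref{base}:
\[
(\mathrm S_0)\ \ u_1,u_2\ge0,\ H=0;\qquad(\mathrm S_1)\ \ u_2\ge0,\ G=0;\qquad(\mathrm S_2)\ \ u_1\ge0,\ G=0 .
\]
Every branch of each of them satisfies the Mangasarian--Fromovitz condition (MFCQ) at $0$. Indeed, the equality gradients are independent. For a strictly feasible direction take $y_0=s=1$, $y_k=0$, $c_k=2$, set the free one of $a_k,b_k$ equal to $1$, and then choose $u_1,u_2$. By Robinson's theorem \cite{Robinson}, MFCQ implies a Lipschitz error bound. Hence these systems have Lipschitz error bounds, also when their functions are replaced by the corresponding components of any $F\in\J^2$. The same holds for \eqref{base} together with $u_1,u_2\ge0$.

\emph{Step 2: PC and SOR hold.} Let $d\in\Lin$ annihilate the linear part of $G$. Its components satisfy $c_k\ge a_k+b_k\ge0$ and $0\le u_1+u_2=\sum_ke_k\le-\sum_kc_k$. So only its $y$- and $s$-components can be nonzero. In particular, every $d\in\Lin$ lies in the linearization cone of a branch of $(\mathrm S_0)$. MFCQ for that branch gives $w$ with $Jw+Q(d)$ in its polyhedral cone, and PC follows.

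Let $(C,d,\lambda)$ be degenerate. By MFCQ for $(\mathrm S_0)$, the cell $C$ selects $G=0$. By the previous paragraph, $y_0+2s>0$ at $d$. The $u_1$-component of $J^\top\lambda=0$ shows that the multiplier $\lambda_G$ of $G$ equals that of $-u_1\le0$. The latter is positive by MFCQ for $(\mathrm S_1)$. For $\mu\in N_C$, the $s$-component of $B_d^\top\lambda+J^\top\mu$ is therefore at most $-\lambda_G(y_0+2s)<0$. So SOR holds.

\emph{Step 3: the key estimate.} Fix $F\in\J^\infty$. From now on $r$ and $\delta$ refer to $F$, while $G$, $H$ and \eqref{base} keep their polynomial meaning. Put $t:=\|x\|$ and $\eta:=r(x)+t^3$. We claim that, for small $t>0$,
\begin{equation}\label{key}
r(x)\le t^2\quad\Longrightarrow\quad\delta(x)\le Mt^{2-2\theta}\eta^\theta .
\end{equation}
Here $\eta\le2t^2$, so $\eta\le2t^{2-2\theta}\eta^\theta$. All points constructed below lie within $O(t^2)$ of $x$, and hence in the ball of radius $2t$. On this ball $F$ differs from the polynomial system by at most $Mt^3$.

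There is a point $x'$ within $M\eta$ of $x$ that satisfies \eqref{base} and $u_1,u_2\ge0$, with $\min\{|G(x')|,|H(x')|\}\le M_0\eta$ for a constant $M_0$. The error bound for $(\mathrm S_0)$ gives
\begin{equation}\label{escape}
\delta(x')\le M\big(|H(x')|+t^3\big).
\end{equation}
We may therefore assume that $|G(x')|\le M_0\eta$. Let $\Lambda$ be a large constant, fixed below.

Suppose first that $\Phi+\sigma\le\Lambda\eta$ at $x'$. By \eqref{loj}, we have $u_1+u_2\le(\Lambda+M_0)\eta$ and $|y_0y_i|\le Mt^{2-2\theta}\eta^\theta$. Then \eqref{escape} gives \eqref{key}.

Suppose now that $\Phi+\sigma>\Lambda\eta$ at $x'$. Keeping $y$ and $s$ fixed and preserving \eqref{base}, we can raise each $e_k$ continuously to $|\varphi_k|$. First lower $c_k$ to its bound. Then move $\zeta:=a_k-b_k$ towards $\varphi_k$, with
\[
a_k=\max\{\zeta,0\},\qquad b_k=\max\{-\zeta,0\},\qquad c_k=|\varphi_k-\zeta| .
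\]
In the second stage $e_k=|\zeta|-2|\varphi_k-\zeta|$. In both stages, the displacement is at most a constant times the increase of $e_k$. Raise $u_1$ by the same amount, so that $G$ is unchanged, and stop as soon as $\sum_ke_k+\sigma\ge\Lambda\eta$. Initially $\sum_ke_k+\sigma\ge-M_0\eta$, so we reach a point $x''$ within $M(\Lambda+M_0)\eta$ of $x'$.

At $x''$ we have $u_1+u_2\ge(\Lambda-M_0)\eta$. Say $u_1\ge(\Lambda-M_0)\eta/2$; the other case is the same with $(\mathrm S_2)$. The error bound for $(\mathrm S_1)$ gives a point within $M_1\eta$ of $x''$ that satisfies all constraints of $F$, except possibly the one corresponding to $u_1\ge0$. The constant $M_1$ does not depend on $\Lambda$. If $\Lambda$ is large enough, the remaining constraint holds as well. This proves \eqref{key}.

\emph{Step 4: $\alpha^*\ge\alpha_0$.} Write $r=r(x)$. Theorem~\ref{th:eb}(ii), \eqref{key} and \eqref{quad} give
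\[
\delta(x)\le M\cdot
\begin{cases}
r/t,& r\le t^{3+\theta},\\
t^{2+\theta},& t^{3+\theta}\le r\le t^3,\\
r^{(2+\theta)/3},& t^3\le r\le t^2,\\
r,& t^2\le r .
\end{cases}
\]
Each entry is at most $r^{\alpha_0}$ on its range, for $x$ near $0$.

\emph{Step 5: $\alpha^*\le\alpha_0$.} Replace $G$ by $G+y_0^3$ and leave the other functions unchanged. For small $t>0$, let $\zeta:=(t-t^{1+\theta})^{1/j}$. Let $x^t$ have the components $y_k=t\zeta^k$ for $0\le k\le j$ and $a_j=t^2\zeta^j$, all others being zero. This point satisfies \eqref{base}, and at $x^t$
\[
G+y_0^3=y_0^3-\Phi-\sigma=t^{3+\theta},\qquad|H|=t^2\zeta^i\ge\tfrac12t^{2+\theta}.
\]
So $r(x^t)\le t^{3+\theta}$. The function $y_0^3-\Phi-\sigma$ has Lipschitz constant $O(t)$ within distance $t$ of $x^t$. Hence, for a small fixed $\varepsilon>0$, both this function and $|H|$ are positive within distance $\varepsilon t^{2+\theta}$ of $x^t$. By \eqref{loj}, feasible points satisfy $G+y_0^3\ge y_0^3-\Phi-\sigma$. So none lies that close to $x^t$, and $\delta(x^t)\ge\varepsilon t^{2+\theta}$. This gives $\alpha^*\le\alpha_0$.
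\end{proof}

\section{Exact penalty}\label{s7}

Let $0$ be a local minimizer of $f$ on $\F$. A penalty $f+\kappa\psi(r)$ is \emph{locally exact} if $0$ is an unconstrained local minimizer of it for all large $\kappa$. We first record the consequence of the classification.

\begin{corollary}\label{cor:frac}
Suppose that SOI holds, and let $f$ be locally Lipschitz with a local minimum at $0$ on $\F$. Then $f+\kappa r^{1/2}$ is locally exact if $F\in\J^2$, and $f+\kappa r^{\alpha^*}$ is locally exact if $F\in\J^4$.

If SOI fails, then for every modulus $\psi$ there are $F\in\J^\infty$ and a polynomial $f$, with a local minimum at $0$ on $\F$, such that $f+\kappa\psi(r)$ is not locally exact.
\end{corollary}

\begin{proof}
Comparison with a nearest feasible point gives $f(x)\ge f(0)-M\delta(x)$ near $0$. So the first part follows from Theorems~\ref{th:eb} and~\ref{th:main}.

For the second part, take $F$ from the proof of Theorem~\ref{th:main}(iv) and put $f:=\|\xi\|^2-t^{11}$. Near $0$, the inequality $f<0$ implies $t>0$ and $\|\xi\|\le t^5$, and hence infeasibility. By \eqref{flat}, the penalty at $x(t)$ is at most $-t^{11}+\kappa t^{12}$.
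\end{proof}

For smooth objectives, the penalty $f+\kappa r$ of \cite{CLLZ} can be exact although EB$(1)$ fails. Put $v:=-\nabla f(0)$. Exactness of $f+\kappa r$ requires $v\in\Lin^\circ$, since $r(td)=O(t^2)$ for $d\in\Lin$. This inclusion holds at every local minimizer under the Guignard condition $\T_\F(0)^\circ=\Lin^\circ$.

\begin{definition}
For $v\in\Lin^\circ$, we say that SOI$(v)$ holds if no degenerate triple satisfies both \eqref{index} and \eqref{vsing}. In particular, SOI$(0)$ is SOI.
\end{definition}

\begin{theorem}\label{th:penalty}
Let $v\in\Lin^\circ$.
\begin{enumerate}
\item[(i)] Suppose that SOI$(v)$ holds. Let $F\in\J^2$, and let $f$ be a $C^2$ function with $\nabla f(0)=-v$ that has a local minimum at $0$ on $\F$. Then $f+\kappa r$ is locally exact.
\item[(ii)] Suppose that SOI$(v)$ fails, and that $\D$ is convex or $v=0$. Then there are $F\in\J^\infty$ and a $C^\infty$ function $f$, with $\nabla f(0)=-v$ and a local minimum at $0$ on $\F$, such that $f+\kappa r$ is not locally exact.
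\end{enumerate}
\end{theorem}

\begin{proof}
(i) Assume that $f(0)=0$. As in the proof of Theorem~\ref{th:pc}, Lemma~\ref{lem:hoff} gives $\dist_\Lin(y)\le M(r(y)+\|y\|^2)$. Since $v\in\Lin^\circ$, there is $M_0>0$ with
\[
f(y)\ge-M_0\big(r(y)+\|y\|^2\big)\quad\text{near }0 .
\]
Suppose that the penalty is not locally exact. Then there are points $x_k$ with $0<t_k:=\|x_k\|\le k^{-2}$ and $f(x_k)+kr(x_k)<0$. Let $y_k$ minimize
\[
f(y)+kr(y)+9M_0\|y-x_k\|^2\quad\text{subject to}\quad\|y-x_k\|\le t_k/2 .
\]
The minimum is negative. So $f(y_k)<0$, and $y_k$ is infeasible for large $k$. Moreover,
\[
(k-M_0)\,r(y_k)+9M_0\|y_k-x_k\|^2<M_0\|y_k\|^2\le\tfrac94M_0t_k^2 .
\]
Hence $r(y_k)=o(t_k^2)$ and $\|y_k-x_k\|<t_k/2$. Thus $y_k$ is a local minimizer of $r+\omega_k$, where $\omega_k:=(f+9M_0\|\cdot-x_k\|^2)/k$. We have
\[
\nabla\omega_k(y_k)=-v/k+O(t_k/k),\qquad\nabla^2\omega_k(y_k)\to0,
\]
and $y_k/t_k\to d\ne0$ along a subsequence. Lemma~\ref{lem:limit} with $\varepsilon_k=1/k$ contradicts SOI$(v)$.

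(ii) For $v=0$, use the objective in the proof of Corollary~\ref{cor:frac}, whose gradient vanishes at $0$. Now let $\D$ be convex, and let $(C,d,\lambda)$ violate SOI$(v)$. Write
\[
v=J^\top\mu_0,\qquad B_d^\top\lambda=\theta v-J^\top\mu_1,\qquad\mu_0,\mu_1\in N_C,\quad\theta\in\R .
\]
Then $\mu:=\mu_1-\theta\mu_0\in L_C^\perp$ satisfies \eqref{sing}. Take $F$ from Lemma~\ref{lem:tube} with $s(t):=(4|\theta|+1)t^{12}$, and put
\[
f(x):=-\mu_0^\top F(x)+\|\xi\|^2-t^{11}.
\]
Then $\nabla f(0)=-v$. By convexity, $N_C\subseteq\D^\circ$. A feasible $x$ near $0$ with $f(x)<0$ would therefore have $t>0$, $\|\xi\|\le t^5$ and $|\mu_0^\top F(x)|\le t^{11}$. It would follow that
\[
(\lambda+t\mu)^\top F(x)\le-t\theta\mu_0^\top F(x)\le|\theta|t^{12}\le s(t)/4,
\]
contrary to Lemma~\ref{lem:tube}. So $0$ is a local minimizer. On the other hand, $f(x(t))+\kappa r(x(t))=-t^{11}+O(t^{12})$ for every $\kappa$.
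\end{proof}

\begin{corollary}
Consider (MPSC) without active inequality constraints. Then SOI holds if and only if $f+\kappa r$ is locally exact for every $F\in\J^2$ and every $C^2$ function $f$ that has a local minimum at $0$ on $\F$ and satisfies $-\nabla f(0)\in\Lin^\circ$.
\end{corollary}

\begin{proof}
By Remark~\ref{rem:cells}, each $N_C$ with $C$ exposed is a subspace. So \eqref{vsing} implies that the triple is singular, and SOI implies SOI$(v)$ for all $v\in\Lin^\circ$. Now apply Theorem~\ref{th:penalty}, with $v=0$ for the converse.
\end{proof}

\begin{example}
Take the data of Example~\ref{ex:nlp}(iii) and any $F\in\J^2$. For each signed coordinate vector $d$ we have $r(td)=o(t^2)$, so $\delta(td)=o(t)$ by Theorem~\ref{th:eb}(i). Hence every $C^2$ objective with a local minimum at $0$ has $\nabla f(0)=0$, and $f+\kappa r$ is locally exact by Theorem~\ref{th:penalty}(i). Yet PC fails, so $\alpha(F)=1/2$ for every $F\in\J^2$, as in the proof of Lemma~\ref{lem:upper}(ii). This exactness cannot be obtained from a Lipschitz error bound.
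\end{example}

\section{Conclusion}

We have classified the error bounds that the first and second derivatives of a disjunctive constraint system guarantee at a feasible point. Some error bound is guaranteed exactly when SOI holds, and the exponent is then at least $1/2$. Nonlinear programs have only the guaranteed exponents $0$, $1/2$, $2/3$ and $1$, and switching constraints add the rational numbers in $(2/3,3/4]$. The condition SOI$(v)$ gives exactness of the first-power penalty for $C^2$ objectives with $-\nabla f(0)=v\in\Lin^\circ$, and it cannot be weakened when $\D$ is convex or $v=0$.

Two questions remain open. For nonconvex $\D$ in case (ii) of Theorem~\ref{th:main}, we reduce $\alpha^*$ to cubic perturbations but give no closed formula for it. We also have no necessary and sufficient condition for exactness of $f+\kappa r$ when $\D$ is nonconvex and a nonzero gradient of $f$ is prescribed.

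\end{document}
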